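# A Short Proof of Optimal Utility Design in Set Covering Games with Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agents in a distributed system often disagree about the value of the resources they are asked to cover. Konda, Chandan and Marden showed that if each agent's valuations have relative error at most $\delta<1$, and the number of agents is unrestricted, then the best achievable price of anarchy in set covering games is $1-e^{-(1-\delta)/(1+\delta)}$. They also identified a utility design that attains it. We give a short, self-contained proof of this theorem. The guarantee follows from one identity, without linear programming. Optimality follows from a game on a grid, in which swapping two coordinates shows that every agent is indifferent between its actions. Separately, we prove their linear programming characterization of the price of anarchy, with an adjustment needed for utility rules that take negative values, and we correct their formula for a fixed number of agents.

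## I. INTRODUCTION

One way to control a multi-agent system is to assign each agent a local utility function and let the agents settle at an equilibrium [1]. Such a design is judged by its *price of anarchy* [2], the fraction of the optimal welfare that every equilibrium is guaranteed to achieve. For set covering games with accurate information, Gairing [3] proved that the best possible guarantee is $1-1/e$.

Konda, Chandan and Marden [4] allow each agent to misjudge the value of each resource by a relative error of at most $\delta<1$. Their main result [4, Theorem 2] gives the optimal design when the number of agents is unrestricted, together with its price of anarchy $1-e^{-(1-\delta)/(1+\delta)}$.

Their proof is the only one we know for $\delta>0$. For the guarantee, it derives a linear program, dualizes it, eliminates constraints case by case, solves a recursion for $n$ agents and passes to the limit. For optimality, it adapts a game from [3] with $n+1$ layers of resources labeled by partial permutations. The equilibrium conditions are checked by comparing counts between layers, with separate treatment of one agent and one resource. Two questions arise:

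– *Can the guarantee be read directly from the formula for the design?*

– *Is there a worst-case game whose equilibrium can be verified without counting?*

We answer both affirmatively. The guarantee needs one identity and one summation. For optimality, we take the resources to be all points of the grid $[n]^{n+1}$ and let each agent choose between two coordinate hyperplanes. Swapping the two coordinates shows that the agent is indifferent, whatever the design. The welfare is then computed by a product over the coordinates.

Several ingredients come from earlier work. Summing the equilibrium inequalities is the standard smoothness argument [5], and our proof of the guarantee is a version of Gairing's argument for $\delta=0$. The recurrence it uses appears in [3], [4]; see [6]–[8] for related analyses without uncertainty. The aim of making agents indifferent under every design also comes from [3], [4], and the geometric resource values and extreme valuations come from [4]. The grid with its coordinate partitions is Feige's partition system for maximum coverage [9], and grids have been used to bound the efficiency of auctions [10]. Our contribution is to place the worst-case game on this grid, where a symmetry replaces the counting, and to remove the linear program and the finite recursion from the argument.

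Section II states the model. Section III treats the linear program of [4], which extends that of [11]. Section IV contains the main theorem and two supplements. All proofs are in the appendix. **The proof of the main theorem, Theorem 2, uses no other result and can be read on its own.**

**Notation.** We write $[n]=\{1,\dots,n\}$, and $|S|$ for the size of a set $S$. For $\delta\in[0,1)$, set
$$B=B_\delta=\frac{1+\delta}{1-\delta},\qquad \lambda=\frac1B .$$

## II. The Model

A game has agents $i\in[n]$ and a finite set of resources $\mathcal R$. Agent $i$ selects an action $a_i$ from a nonempty set $\mathcal A_i\subseteq 2^{\mathcal R}$. In an allocation $a=(a_1,\dots,a_n)$, the number of agents selecting $r$ is denoted by $|a|_r$. Resource $r$ has a true value $y_r\ge0$, and agent $i$ holds a valuation
$$y_{i,r}\in[(1-\delta)y_r,\ (1+\delta)y_r].$$
Welfare is measured with the true values, while each agent acts on its own valuations:
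$$W(a)=\sum_{r\in\mathcal R}y_r\,w(|a|_r),\qquad U_i(a)=\sum_{r\in a_i}y_{i,r}\,u(|a|_r).$$
The welfare rule $w$ is given and is positive on the positive integers. The real-valued utility rule $u$ is the design. Both are normalized by $w(0)=u(0)=0$ and $w(1)=u(1)=1$.

An allocation $a^{\rm ne}$ is an *equilibrium* if $U_i(a^{\rm ne})\ge U_i(a_i,a^{\rm ne}_{-i})$ for every $i$ and every $a_i\in\mathcal A_i$. The price of anarchy $\mathrm{PoA}$ of a class of games is the infimum of $W(a^{\rm ne})/\max_aW(a)$ over all equilibria of all games in the class with positive optimal welfare. Let $\mathcal G^{\delta,n}_{w,u}$ be the class of the above games with at most $n$ agents, and let $\mathcal G^{\delta}_{w,u}=\bigcup_n\mathcal G^{\delta,n}_{w,u}$.

**Example 1** (Set Covering). Suppose that sensors choose regions to monitor, and each has its own estimate of how important every site is. A site counts once, however many sensors observe it. This corresponds to the rule $w_{sc}(k)=1$ for all $k\ge1$, under which $W(a)$ is the total value of $\bigcup_i a_i$.

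## III. Characterization of PoA

We first consider a general welfare rule and at most $n$ agents. A *type* is a triple $(a,x,b)$ of nonnegative integers with $1\le a+x+b\le n$. Put $\overline u=\max\{u,Bu\}$, $\underline u=\min\{u,Bu\}$ and
$$g(a,x,b)=a\,\overline u(a+x)-b\,\underline u(a+x+1),$$
where the last term is zero if $b=0$.

**Theorem 1.** *For all rules $w,u$ as above, $n\ge1$ and $\delta\in[0,1)$, we have $\mathrm{PoA}(\mathcal G^{\delta,n}_{w,u})=1/V^*$, where*
$$
\begin{aligned}
V^*=\max_{\theta\ge0}\ &\sum w(b+x)\,\theta(a,x,b)\\
\text{s.t. }&\sum g(a,x,b)\,\theta(a,x,b)\ge0,\\
&\sum w(a+x)\,\theta(a,x,b)=1,
\end{aligned}\tag{1}
$$
*and the sums run over all types.*

If $u\ge0$ or $\delta=0$, then $g(a,x,b)=Bau(a+x)-bu(a+x+1)$, and this is [4, Theorem 1]. We include the tightness direction, for which [4] refers to the approach of [11].

In [4], the latter expression for $g$ is also used when $u$ takes negative values. That case needs our adjustment, because a negative factor reverses the roles of the two extreme valuations. For example, take $n=2$, $w=w_{sc}$ and $u(2)=-1$. Both programs then have value $1+g(1,0,1)$, which is $B+2$ without the adjustment and $2B+1$ with it.

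## IV. Set Covering Results

We now state the main theorem. As in the proof in [4], which lets $n\to\infty$, there is no bound on the number of agents.

**Theorem 2** ([4, Theorem 2]). *For every $\delta\in[0,1)$, the design*
$$u^{\rm opt}_\delta(j)=\sum_{k=j}^\infty\frac{(j-1)!}{B^{k-j+1}\,(e^{1/B}-1)\,k!},\qquad j\ge1,\tag{2}$$
*maximizes $\mathrm{PoA}(\mathcal G^\delta_{w_{sc},u})$ over all utility rules $u$, and*
$$\mathrm{PoA}(\mathcal G^\delta_{w_{sc},u^{\rm opt}_\delta})=1-e^{-1/B}.$$

The proof also shows that this value cannot be improved by letting agent $i$'s payoff from a resource be an arbitrary function of $i$, its valuation of that resource and the set of agents selecting it.

The next two results are supplements. The first gives the exact optimum when the number of agents is bounded.

**Proposition 1.** *Let $n\ge2$ and $\delta\in[0,1)$, and put*
$$s=\sum_{k=0}^{n-1}\frac{\lambda^k}{k!},\qquad t=\frac{\lambda^n}{n!},\qquad t'=\frac{nt}{n-1}.$$
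*Then*
$$\max_u\mathrm{PoA}(\mathcal G^{\delta,n}_{w_{sc},u})=\min\left\{\frac{s+t-1}{s},\ \frac{s+t'-1}{s+t'}\right\}.\tag{3}$$
*If this value is written as $1/(1+c_n)$, an optimal design is given by $u(1)=1$ and $u(j+1)=Bju(j)-c_n$ for $1\le j<n$. The second term attains the minimum whenever $n\ge B+1$.*

The proof in [4] gives the second term alone as the optimum for $n$ agents. This can fail for small $n$: when $n=2$ and $\delta=1/3$, the two terms are $5/12$ and $3/7$. The limit stated in Theorem 2 is unaffected.

The second supplement concerns uniqueness and the effect of designing for the wrong level of uncertainty.

**Proposition 2.** *Let $\delta,\delta_{\rm true}\in[0,1)$, $c=1/(e^{1/B_\delta}-1)$ and $\rho=B_{\delta_{\rm true}}/B_\delta$. The rule $u^{\rm opt}_\delta$ is the only normalized rule that maximizes $\mathrm{PoA}(\mathcal G^\delta_{w_{sc},u})$. Moreover,*
$$\mathrm{PoA}(\mathcal G^{\delta_{\rm true}}_{w_{sc},u^{\rm opt}_\delta})^{-1}=1+\rho c+\max\{\rho-1,0\}\,u^{\rm opt}_\delta(2).$$

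Up to misprints there, this formula is [4, Proposition 2]. A related uniqueness statement for $\delta=0$ appears in [6].

## V. Conclusion

The optimal price of anarchy in set covering games with bounded relative errors rests on two elementary facts. The design (2) satisfies an identity that turns the summed equilibrium inequalities into the welfare guarantee. On the grid, an agent's two actions differ by a swap of coordinates that preserves everything its utility depends on, so no design can do better as the number of agents grows.

## Appendix

### Proof of Theorem 1

We use the parameterization of [11]. Given any two allocations $a^{\rm ne}$ and $a^{\rm opt}$, say that a resource has type $(a,x,b)$ if $a$ agents select it only in $a^{\rm ne}$, $x$ select it in both, and $b$ select it only in $a^{\rm opt}$. Let $\theta(a,x,b)$ be the total true value of the resources of that type. With $k_r=|a^{\rm ne}|_r$, define
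$$\Delta_i=\sum_{r\in a^{\rm ne}_i\setminus a^{\rm opt}_i}y_r\,\overline u(k_r)-\sum_{r\in a^{\rm opt}_i\setminus a^{\rm ne}_i}y_r\,\underline u(k_r+1).$$
The three sums in (1) are then $W(a^{\rm opt})$, $\sum_i\Delta_i$ and $W(a^{\rm ne})$, in that order.

As $y_{i,r}$ varies, $y_{i,r}u(k)/(1-\delta)$ ranges over $[y_r\underline u(k),\,y_r\overline u(k)]$. Resources common to both actions cancel, so
$$U_i(a^{\rm ne})-U_i(a_i^{\rm opt},a^{\rm ne}_{-i})\le(1-\delta)\Delta_i,\tag{4}$$
with equality for a suitable choice of agent $i$'s valuations.

Suppose $a^{\rm ne}$ is an equilibrium and $a^{\rm opt}$ is optimal with positive welfare. By (4), $\sum g\theta\ge0$. Since $g(0,0,b)=-b$, this forces $W(a^{\rm ne})>0$. Hence $\theta/W(a^{\rm ne})$ is feasible in (1), and $W(a^{\rm opt})\le V^*W(a^{\rm ne})$.

Conversely, the feasible set of (1) is nonempty (put unit mass on $(0,1,0)$) and compact (again because $g(0,0,b)=-b$). Let $\theta$ be a maximizer. Create one resource for each pair $(S,T)$ of subsets of $[n]$, not both empty. Give agent $i$ the two actions
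$$a_i^{\rm ne}=\{(S,T):i\in S\},\qquad a_i^{\rm opt}=\{(S,T):i\in T\}.$$
Divide the value $\theta(a,x,b)$ equally among the resources of type $(a,x,b)$. By symmetry the $\Delta_i$ are all equal, so they are nonnegative. With valuations that give equality in (4), $a^{\rm ne}$ is an equilibrium of welfare $1$, while $W(a^{\rm opt})=V^*$. ∎

### Proof of Theorem 2

*The guarantee.* Write $u=u^{\rm opt}_\delta$ and $c=1/(e^\lambda-1)$. Formula (2) reads
$$u(j)=c\left(\frac{\lambda}{j}+\frac{\lambda^2}{j(j+1)}+\frac{\lambda^3}{j(j+1)(j+2)}+\cdots\right).$$
Thus $u$ is positive and decreasing on $j\ge1$, with $u(1)=1$ and $Bju(j)=c+u(j+1)$. Including the case $k=0$, we obtain
$$Bk\,u(k)+1-u(k+1)=(1+c)\,w_{sc}(k),\qquad k\ge0.\tag{5}$$

Let $a^{\rm ne}$ be an equilibrium and put $k_r=|a^{\rm ne}|_r$. Let $a^{\rm opt}$ be optimal and put $O=\bigcup_i a_i^{\rm opt}$. After one agent deviates, at most $k_r+1$ agents select $r$. Therefore
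$$(1-\delta)\sum_{r\in a_i^{\rm opt}}y_r\,u(k_r+1)\le U_i(a_i^{\rm opt},a_{-i}^{\rm ne})\le U_i(a^{\rm ne})\le(1+\delta)\sum_{r\in a_i^{\rm ne}}y_r\,u(k_r).$$
Summing over $i$ gives $\sum_{r\in O}y_ru(k_r+1)\le B\sum_{r\in\mathcal R}y_rk_ru(k_r)$. Since $u\le1$, it follows that
$$
\begin{aligned}
W(a^{\rm opt})&=\sum_{r\in O}y_r\,u(k_r+1)+\sum_{r\in O}y_r\big[1-u(k_r+1)\big]\\
&\le\sum_{r\in\mathcal R}y_r\big[Bk_r\,u(k_r)+1-u(k_r+1)\big].
\end{aligned}\tag{6}
$$
By (5), the last sum equals $(1+c)W(a^{\rm ne})$. Hence the price of anarchy is at least $1/(1+c)=1-e^{-\lambda}$.

*Optimality.* Now let $u$ be any rule, and take $n\ge2$ agents. The resources are the points $r=(r_0,r_1,\dots,r_n)\in[n]^{n+1}$. Agent $i$ has the two actions
$$a_i^{\rm ne}=\{r:r_i=i\},\qquad a_i^{\rm opt}=\{r:r_0=i\}.$$
The true value of $r$ is $y_r=\lambda^{|a^{\rm ne}|_r}$. Agent $i$ values $r$ at $(1+\delta)y_r$ if $r\in a_i^{\rm ne}$, and at $(1-\delta)y_r$ otherwise. Because $(1+\delta)\lambda=1-\delta$, in both cases
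$$y_{i,r}=(1-\delta)\lambda^{|S_i(r)|},\qquad\text{where } S_i(r)=\{j\in[n]\setminus\{i\}:r_j=j\}$$
is the set of other agents that select $r$ in $a^{\rm ne}$.

Swapping the coordinates $r_0$ and $r_i$ is a bijection from $a_i^{\rm ne}$ to $a_i^{\rm opt}$. It leaves $S_i(r)$ unchanged, so it preserves both agent $i$'s valuation and the set of agents with whom $i$ would share the resource. Thus $U_i(a^{\rm ne})=U_i(a_i^{\rm opt},a^{\rm ne}_{-i})$, term by term, and $a^{\rm ne}$ is an equilibrium.

The allocation $a^{\rm opt}$ covers every resource. Summing the values one coordinate at a time gives $W(a^{\rm opt})=n(n-1+\lambda)^n$. The allocation $a^{\rm ne}$ misses exactly $n(n-1)^n$ resources, each of value $1$. Therefore
$$\mathrm{PoA}(\mathcal G^\delta_{w_{sc},u})\le\frac{W(a^{\rm ne})}{W(a^{\rm opt})}=1-\left(1+\frac{\lambda}{n-1}\right)^{-n},$$
and the right side tends to $1-e^{-\lambda}$ as $n\to\infty$. ∎

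### Proof of Proposition 1

For every rule $u$, telescoping gives
$$\sum_{k=0}^{n-1}\frac{\lambda^k}{k!}\big[u(k+1)-Bku(k)\big]=Bn\,u(n)\,t=B(n-1)\,u(n)\,t'.\tag{7}$$

Set $\theta(k,0,1)=\lambda^k/k!$ for $0\le k<n$. Set either $\theta(n,0,0)=t$ or $\theta(n-1,1,0)=t'$, and let all other entries be zero. Since $g(a,x,b)\ge Bau(a+x)-bu(a+x+1)$, identity (7) shows that $\sum g\theta\ge0$ in both cases. After rescaling $\theta$, Theorem 1 bounds the price of anarchy above by each of the two terms in (3).

Now let $u$ be the stated design. The left side of (7) equals $1-c_n(s-1)$. The definition of $c_n$ implies that $c_n>0$ and that this quantity is at most both $(1+c_n)t$ and $c_nt'$, with equality in at least one case. Hence
$$Bn\,u(n)\le1+c_n,\qquad B(n-1)\,u(n)\le c_n,\tag{8}$$
and $u(n)>0$. The backward recursion $u(j)=(c_n+u(j+1))/(Bj)$ shows that $u$ is positive on $[n]$. Together with (8), it gives $u(n-1)\ge u(n)$, and downward induction then shows that $u$ is nonincreasing on $[n]$.

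We claim that every type, with $k=a+x$, satisfies
$$w_{sc}(b+x)+g(a,x,b)\le(1+c_n)\,w_{sc}(k).$$
If $k=0$, the left side is $1-b\le0$. If $k=n$, then $b=0$ and the claim follows from (8). If $1\le k<n$, then $Bku(k)=c_n+u(k+1)$, and the left side is at most

- $1+Bku(k)-u(k+1)=1+c_n$, if $b\ge1$;
- $1+Bku(k)-Bu(k)\le1+c_n$, if $b=0$ and $x\ge1$;
- $Bku(k)\le1+c_n$, if $b=x=0$.

Multiplying the claim by any feasible $\theta$ and summing yields $V^*\le1+c_n$. This proves (3).

Finally, suppose $n\ge B+1$ and put $\gamma=1/(s+t'-1)$. Since $s-1\ge\lambda$, we have $\gamma\le B\le n-1$. Thus $1-\gamma(s-1)=\gamma t'\le(1+\gamma)t$, which rearranges to $1/(1+\gamma)\le(s+t-1)/s$. The left side is the second term in (3). ∎

### Proof of Proposition 2

For every rule $u$, every $j\ge1$ and $b\in\{0,1\}$, we have
$$\mathrm{PoA}(\mathcal G^\delta_{w_{sc},u})^{-1}\ge b+g(j,0,b)\ge b+Bju(j)-bu(j+1).\tag{9}$$
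The first inequality is immediate if $g(j,0,b)\le0$. Otherwise, apply Theorem 1 with $n=j+1$, $\theta(j,0,b)=1$, $\theta(0,0,1)=g(j,0,b)$ and all other entries zero.

Suppose $u$ is optimal, so that the left side of (9) is $1+c$, and put $d=u-u^{\rm opt}_\delta$. Taking $b=1$ and using (5) gives $d(j+1)\ge Bj\,d(j)$. Since $d(1)=0$, the sequence $d$ is nonnegative and nondecreasing. Taking $b=0$ gives $d(j)\le u(j)\le(1+c)/(Bj)$, which tends to zero. Hence $d=0$.

Now let $u=u^{\rm opt}_\delta$, and let the uncertainty be $\delta_{\rm true}$. The derivation of (6) used only that $u$ is positive and decreasing with $u(1)=1$. So (6), like (9), holds with $B$ replaced by $B_{\delta_{\rm true}}=\rho B$. Together they show that the inverse price of anarchy equals
$$\sup_{j\ge1}\big[1+\rho Bj\,u(j)-u(j+1)\big]=1+\rho c+\sup_{j\ge1}\,(\rho-1)\,u(j+1).$$
Since $u$ decreases to zero, the last supremum is $\max\{\rho-1,0\}\,u(2)$. ∎
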